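# A Decentralized Dual Method with the Conjugate Gradient Rate on Every Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract:** Barzilai–Borwein, conjugate gradient and quasi-Newton dual updates adapt to the dual Hessian through inner products, and in a network every inner product is a global operation. This paper shows that a polylogarithmic amount of global information, in total, gives the full benefit of this adaptation. If the positive spectrum of the dual Hessian lies in a set $F$, Krylov methods need $K(F)\ln(1/\epsilon)$ iterations in the worst case, where $1/K(F)$ is the value at zero of the Green function of $F$. We give a decentralized method that is not told $F$, sends one vector and one bit per round, and solves quadratic consensus problems in $O(K(F)(\ln(1/\epsilon)+\mathrm{polylog}))$ rounds. The bound holds simultaneously for all $F$ whose components have at least inverse-polynomial length. For a general positive definite system, $O(\log^3)$ inner products of polylogarithmic precision give the optimal rate up to a factor arbitrarily close to one. The main tool is a comparison theorem for Green functions of real sets. Global and local consequences are derived for non-quadratic objectives.

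## 1 INTRODUCTION

We study the problem

$$z^*=\arg\min_{z\in\mathbb R^p}\sum_{i=1}^n f_i(z) \tag{1.1}$$

on a connected undirected network with $n\ge2$ nodes and diameter $D$. Node $i$ alone knows the smooth and strongly convex function $f_i$, and in one round it can send a message to its neighbors. Such problems arise in estimation, control and learning over networks, where rounds are often the main cost.

First-order methods such as EXTRA [2] converge linearly. Accelerated ones [3,4] take $O(\sqrt{\kappa_f\kappa_g}\ln(1/\epsilon))$ rounds, where $\kappa_f$ and $\kappa_g$ are the condition numbers of the objective and the network. This is optimal in terms of these two numbers [3], but it is far from optimal when the spectrum has gaps or outliers. Polynomial filters exploit such structure if the spectrum, or a model of it, is supplied in advance [5,6,7].

Second-order and adaptive methods try to discover curvature as they run [8,9,10,11]. Wang, Wu and Zhang [1] do so in the dual domain. Their method DPDM uses a Barzilai–Borwein (BB) dual step whose two inner products are estimated by dynamic average consensus, at a cost of two extra scalars per round. In their experiments it is insensitive to a large outlying eigenvalue. Its proved complexity, however, is worse than that of accelerated first-order methods. This raises a basic question: *how much of the dual curvature can be exploited through a few network-wide scalars?*

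The natural benchmark is the conjugate gradient method (CG). On spectra contained in a set $F$, its worst-case error decays like $e^{-t/K(F)}$ [12]. The standard bounds for CG in finite precision take $F$ to be a union of tiny intervals around the eigenvalues [13,14]. But CG needs inner products at every iteration, so its round count is multiplied by $D$. The $s$-step variants [15] group these inner products without reducing their number, and their bases can be exponentially ill-conditioned in $s$. Hybrid methods estimate the spectrum and then run a polynomial iteration without inner products [16,17,18]. They are the closest predecessors of our method. To our knowledge, none has been proved to attain the CG rate on general spectra with few inner products.

The contributions of this paper are the following.

1. Let $\ell$ be logarithmic in the dimension, the condition number and the spectral resolution. We show that $O(\ell^3/\theta)$ inner products, in $\ell+1$ batches and with $O(\ell^3/\theta)$-bit arithmetic, determine a momentum iteration with rate $e^{-(1-\theta)t/K(F)}$ (Theorem 3.6). No Krylov method has a better worst-case rate than $e^{-t/K(F)}$, even with free inner products.

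2. We obtain a decentralized method for quadratic problems that takes $O(K(F)(\ln(1/\epsilon)+\ell^{12}))$ rounds (Theorem 3.7). It needs no leader, node identifiers, spanning tree or knowledge of $D$. Its overhead is one bit per message. The bound has no additional term or factor in $\kappa_g$ or $D$.

3. For general smooth strongly convex objectives, the factor $\sqrt{\kappa_g}$ is replaced by a learned factor that is optimal among polynomial gossip schemes up to $O(\ell)$. For twice continuously differentiable objectives, the CG rate of the full dual Hessian is attained locally (Corollary 3.9).

Section 2 formulates the problem and develops the method. Section 3 contains the analysis, Section 4 evaluates the bounds on two examples, and Section 5 concludes.

### 1.1 Notation

Norms are Euclidean or spectral, and $\|c\|_M^2=c^TMc$. Constants in $O(\cdot)$ are absolute. An *interval set* is a finite union of nondegenerate compact real intervals. It has *width* $\rho$ if each component has length at least $\rho$.

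We use the following standard facts [19] about an interval set $E$. Its Green function with pole at infinity is

$$g_E(z)=\int\ln|z-s|\,d\pi_E(s)+\text{const},$$

where $\pi_E$ is a probability measure on $E$. It is continuous, zero on $E$, positive and harmonic off $E$, and it decreases when $E$ grows. For an interval with center $c$ and length $\rho$, it equals $\operatorname{arccosh}(2|s-c|/\rho)$ at real points $s$ outside the interval. Every polynomial $P$ of degree at most $t$ satisfies the Bernstein–Walsh inequality

$$|P(z)|\le e^{t g_E(z)}\max_E|P|. \tag{1.2}$$

We write $G_E(z,w)$ for the Green function of $\overline{\mathbb C}\setminus E$ with pole $w$, extended by zero to $E$. Harmonic measure is denoted by $\omega_E(z,\cdot)$.

For $E\subset(0,\infty)$, put $\phi_E(\tau)=g_E(-\tau)$. By the integral formula, $\phi_E$ is nonnegative, increasing and concave on $[-\min E,\infty)$, and

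$$g_E(z)\le\phi_E(|z|),\qquad \phi_E(a\tau)\le a\,\phi_E(\tau)\quad(a\ge1,\ \tau\ge0). \tag{1.3}$$

## 2 PROBLEM FORMULATION AND ALGORITHM DEVELOPMENT

### 2.1 Problem Formulation

Let $\tilde W$ be a symmetric doubly stochastic matrix that is positive exactly on the edges and the diagonal. Put $Z=(I_n-\tilde W)\otimes I_p$. Let $\sigma$ be the smallest positive eigenvalue of $Z$, and let $\kappa_g=\|Z\|/\sigma$. Problem (1.1) amounts to minimizing $f(x)=\sum_i f_i(x_i)$ subject to $Z^{1/2}x=0$.

**Assumption 1.** Each $f_i$ is $\mu$-strongly convex with an $L$-Lipschitz gradient, and $\kappa_f=L/\mu$.

**Assumption 2.** The nodes know $\mu$ and an integer $\ell\ge16$ such that $\eta:=2^{-\ell}\le\sigma/(2np\kappa_f)$.

The number $\mu$ serves only for scaling, so pessimistic estimates in Assumption 2 affect only the logarithmic quantity $\ell$.

For $v\in\operatorname{range}Z$, let $x(v)$ minimize $f(x)+v^Tx$. Dual ascent with momentum reads

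$$v^{t+1}=v^t+\tfrac{\mu}{2}\alpha_tZx(v^t)+\beta_t(v^t-v^{t-1}). \tag{2.1}$$

Until Corollary 3.9, the $f_i$ are quadratic with Hessians $H_i$. Let $H=\operatorname{diag}(H_1,\dots,H_n)$ and $y^t=H^{1/2}x(v^t)$, with $v^0=0$. Then

$$y^{t+1}=y^t-\alpha_tAy^t+\beta_t(y^t-y^{t-1}),\qquad A=\tfrac{\mu}{2}H^{-1/2}ZH^{-1/2}. \tag{2.2}$$

Up to the factor $\mu/2$, the matrix $A$ has the same spectrum as the dual Hessian $Z^{1/2}H^{-1}Z^{1/2}$. One product with $A$ costs one round. The orthogonal projector $\Pi$ onto $\ker A$ has blocks

$$\Pi_{ij}=H_i^{1/2}\Big(\sum_kH_k\Big)^{-1}H_j^{1/2}. \tag{2.3}$$

Hence $\Pi y^0=H^{1/2}x^*$, where $x^*=(z^*;\dots;z^*)$.

Most of the analysis uses only the following consequence of the assumptions.

> **(A)** $A\ne0$ is symmetric positive semidefinite of order $N\le1/\eta$, and its set $\Lambda$ of positive eigenvalues lies in $[\eta,1]$.

An *enclosure* is an interval set $F$ of width $\eta$ with $\Lambda\subset F\subset[\eta,1]$. Define

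$$K(F)=1/g_F(0).$$

This quantity is invariant under scaling of $F$, and $K([a,b])\le\frac12\sqrt{b/a}$. In particular, some enclosure has $K(F)=O(\sqrt{\kappa_f\kappa_g})$. Comparing $F$ with $[\eta,1]$ and with one of its components gives

$$2\sqrt\eta\le g_F(0)\le\ln(4/\eta)\le\ell. \tag{2.4}$$

### 2.2 Algorithm Development

The method constructs a set $E\supset\Lambda$ whose Green function at zero is almost as large as that of the best enclosure. It then takes the coefficients in (2.1) from $E$.

**Dual update.** For an interval set $E$, let $\varpi(s)=\operatorname{dist}(s,\mathbb R\setminus E)$. Let $P_t$ be the orthonormal polynomials for the weight $\varpi$, with positive leading coefficients. They satisfy

$$sP_t(s)=a_{t+1}P_{t+1}(s)+b_tP_t(s)+a_tP_{t-1}(s),\qquad P_{-1}=0. \tag{2.5}$$

For $E\subset[\eta/2,2]$ and a shift $\tau\in[0,1]$, set

$$\alpha_t=-\frac{P_t(-\tau)}{a_{t+1}P_{t+1}(-\tau)},\qquad \beta_t=\alpha_t(\tau+b_t)-1 .$$

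Then $\beta_0=0$. Interlacing of zeros gives $0<\alpha_t\le2/\eta$, and so $|\beta_t|\le6/\eta$. To solve $(A+\tau I)w=b$, we iterate

$$w^{t+1}=w^t-\alpha_t\big((A+\tau I)w^t-b\big)+\beta_t(w^t-w^{t-1})+e^{t+1}, \tag{2.6}$$

where $e^{t+1}$ represents rounding. By (2.5), the error polynomial of this iteration is $q_t=P_t/P_t(-\tau)$.

For $\tau=0$ and $b=0$, iteration (2.6) is (2.2). For $\tau>0$, $b=\tau u$ and $w^0=u$, it approximates $R_\tau(A)u$, where

$$R_\tau(\lambda)=\frac{\tau}{\lambda+\tau}.$$

**Spectrum test.** Fix $\theta\in[\eta,1/2]$ and put

$$m=\lceil10^5\ell^2/\theta\rceil,\qquad \nu=\eta^{4m},\qquad \tau_j=2^{-j}\quad(0\le j\le\ell).$$

Note that $m+1\le\eta^{-3}$. Let $u=A\xi$, where $\xi$ is uniform on $[-1,1]^N$. Let $V_j$ be the matrix with columns $R_{\tau_j}(A)^ku$ for $0\le k\le m$. A positive definite matrix $M_j$ is *admissible* if

$$\frac{\|V_jc\|}{2\sqrt N}\le\|c\|_{M_j}\le\|V_jc\|+2\nu\|c\|\qquad\text{for all }c\in\mathbb R^{m+1}. \tag{2.7}$$

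Let $\psi_j(\lambda)=(R_{\tau_j}(\lambda)^k)_{k=0}^m$. A point $\lambda$ *passes test $j$* if

$$\psi_j(\lambda)^TM_j^{-1}\psi_j(\lambda)\le\eta^{-10}. \tag{2.8}$$

This is support estimation by a Christoffel function [20], applied after a shift-and-invert transformation. The result of each test is used to compute the next resolvent. A similar halving of shifts appears in spectral sparsification [21].

**Agreement on the test.** The matrices $M_j$ are the only global information in the method. They can be obtained from inner products, or from network-wide logical ORs. An OR takes $D$ rounds of one-bit messages, and each such round is a multiplication by $\tilde W$ followed by a sign test. The second construction below uses the greedy row selection of [22].

**Lemma 2.1.** *Suppose the nodes hold their blocks of vectors $\hat u_0,\dots,\hat u_m$, with $O(m\ell)$ bits per entry and $\|\hat u_k-R_{\tau_j}(A)^ku\|\le\nu^3$. Then a common admissible $M_j$ can be computed from either*

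*(i) $2m+1$ inner products with error at most $\nu^3$, or*

*(ii) $O(m^4\ell^2)$ network-wide ORs.*

*Proof.* Write $V=V_j$, and note that $\|u\|\le\sqrt N$.

(i) The matrix $V^TV$ is Hankel, with entries $u^TR_{\tau_j}(A)^ku$ for $0\le k\le2m$. Replace these by the computed values of $\hat u_{\lfloor k/2\rfloor}^T\hat u_{\lceil k/2\rceil}$. The resulting error has norm at most $(m+1)(2\sqrt N+2)\nu^3\le\nu^2$. Adding $2\nu^2I$ gives a matrix with

$$V^TV+\nu^2I\preceq M_j\preceq V^TV+3\nu^2I,$$

which implies (2.7).

(ii) Let $\hat V=[\hat u_0,\dots,\hat u_m]$, so that $\|\hat V-V\|\le\nu$. Start with $M=\nu^2I$. While some row $h^T$ of $\hat V$ has $h^TM^{-1}h>1$, select the violating row with the largest binary code and add $hh^T$ to $M$. All nodes learn this row bit by bit through $O(m^2\ell)$ ORs.

A selected row never violates the condition again, so $M\preceq\nu^2I+\hat V^T\hat V\preceq\nu^{-1}I$. Each addition at least doubles $\det M$. There are therefore at most $12\ell m(m+1)$ additions. At the end, $hh^T\preceq M$ for every row, so $\hat V^T\hat V\preceq NM$. Hence

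$$\|Vc\|\le\|\hat Vc\|+\nu\|c\|\le2\sqrt N\|c\|_M,\qquad \|c\|_M\le\|\hat Vc\|+\nu\|c\|\le\|Vc\|+2\nu\|c\|. \qquad\blacksquare$$

The resulting decentralized spectrum-learning method (DSLM) is Algorithm 1.

> **Algorithm 1 (DSLM).** Input: $\ell$, $\theta$ and an integer budget $T\in[1,1/\eta]$.
>
> 1. Set $t_*=60Tm\ell$ and $S_{-1}=[\eta,1]$. Draw $\xi$ and compute $\hat u_0\approx A\xi$. Throughout, $E_j$ denotes $S_j+[-\eta^6,\eta^6]$.
> 2. For $j=0,\dots,\ell$:
>    - For $k=0,\dots,m-1$, obtain $\hat u_{k+1}$ by $t_*$ steps of (2.6) with $E=E_{j-1}$, $\tau=\tau_j$, $b=\tau_j\hat u_k$ and $w^0=\hat u_k$.
>    - Compute $M_j$ by Lemma 2.1. In version (ii), allow $T$ rounds for each OR.
>    - Set $S_j=\{\lambda\in S_{j-1}:\lambda\text{ passes test }j\}$.
> 3. Run (2.6) on the given problem with $E=E_\ell$ and $\tau=0$.

**Remark 1.**

- Inequality (2.8) is rational in $\lambda$, so a nonempty $E_j$ is an interval set of width $\eta^6$. Each node derives $E_j$, $\alpha_t$ and $\beta_t$ from the common matrices without communication. We do not count this scalar work.
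- In Steps 1 and 2, the vector $\hat u_0$ and each iteration may have an error of norm $\nu^5$. Words of $O(m\ell)$ bits suffice for this.
- Steps 1 and 2 do not involve the right-hand side, so their output can be reused.

## 3 CONVERGENCE ANALYSIS

We first show that (2.6) converges stably at the rate given by $g_E$. We then show that the tests force $g_{E_\ell}(0)$ to be nearly optimal.

Define the functions of the second kind by

$$Q_t(z)=\int\frac{P_t(s)\varpi(s)}{z-s}\,ds .$$

**Lemma 3.1.** *Let $E\subset[0,2]$ be an interval set of width $\rho$, and let $B_t=160(t+1)^4/\rho$. Then*

$$|P_t(z)|\le B_te^{tg_E(z)}\quad(z\in\mathbb C),\qquad |Q_t(z)|\le B_te^{-(t+1)g_E(z)}\quad(z\notin E). \tag{3.1}$$

*For $t\ge1$ we also have $0<a_t\le1$ and*

$$a_t\,(P_tQ_{t-1}-P_{t-1}Q_t)=1. \tag{3.2}$$

*Proof.* Let $J$ be a component of $E$ and let $h=\max_J|P_t|$. Markov's inequality gives $|P_t'|\le2t^2h/|J|$ on $J$. Thus $|P_t|\ge h/2$ on a subinterval of length $d=\rho/(4(t+1)^2)$. The integral of $\varpi$ over this subinterval is at least $d^2/4$. Normalization gives $h^2d^2/16\le1$, so $h\le16(t+1)^2/\rho$. The first bound now follows from (1.2).

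On $J$ we have $|(P_t\varpi)'|\le(t^2+1)h$ almost everywhere. Hence $P_t\varpi$ is $(B_t/10)$-Lipschitz on $\mathbb R$. It vanishes outside $[0,2]$, so it is also bounded by $B_t/10$.

Let $z$ be nonreal with $c=\operatorname{Re}z\in[-1,3]$. Integrate over $[c-3,c+3]$, and subtract the value of $P_t\varpi$ at $c$. Since $|\int_{c-3}^{c+3}(z-s)^{-1}ds|\le\pi$, we get

$$|Q_t(z)|\le(6+\pi)B_t/10\le B_t .$$

For other values of $c$ the bound $|Q_t|\le B_t$ is immediate. By continuity it holds everywhere off $E$. Orthogonality gives $Q_t(z)=O(|z|^{-t-1})$ at infinity. The maximum principle for the subharmonic function $\ln|Q_t|+(t+1)g_E$ yields the second bound.

Finally, $a_t=\int(s-1)P_tP_{t-1}\varpi\,ds\le1$. The functions $Q_t$ satisfy (2.5) for $t\ge1$, so the left side of (3.2) does not depend on $t$. At $t=1$ it equals $\int P_0^2\varpi\,ds=1$. $\blacksquare$

**Lemma 3.2.** *Let $E$ be an interval set of width $\rho$ with $\Lambda\subset E\subset[\eta/2,2]$. Suppose $(A+\tau I)w^*=b$ and $w^0-w^*\in\operatorname{range}A$. Then the iterates (2.6) satisfy*

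$$\|w^t-w^*\|\le3B_t^2e^{-(t+1)\phi_E(\tau)}\|w^0-w^*\|+6B_t^4\sum_{k=1}^t\|e^k\| .$$

*Proof.* By orthogonality,

$$|P_t(-\tau)Q_t(-\tau)|=\int\frac{P_t(s)^2\varpi(s)}{\tau+s}\,ds\ge\frac13 .$$

Together with (3.1), this gives $|P_t(-\tau)|\ge e^{(t+1)\phi_E(\tau)}/(3B_t)$. Hence

$$\max_E|q_t|\le3B_t^2e^{-(t+1)\phi_E(\tau)}. \tag{3.3}$$

By linearity,

$$w^t-w^*=q_t(A)(w^0-w^*)+\sum_{k=1}^t\Phi_{t,k}(A)e^k .$$

Here the polynomials $\Phi_{t,k}$ obey the recurrence of $q_t$, with $\Phi_{k-1,k}=0$ and $\Phi_{k,k}=1$. By (3.2),

$$\Phi_{t,k}=\frac{P_k(-\tau)}{P_t(-\tau)}\,a_k\,(P_tQ_{k-1}-P_{k-1}Q_t)\qquad\text{off }E .$$

Therefore $|\Phi_{t,k}(z)|\le6B_t^4e^{(t-k)(g_E(z)-\phi_E(\tau))}$, and continuity extends this bound to $E$. It remains to note that $g_E\le\phi_E(\tau)$ on $\Lambda\cup\{0\}$. $\blacksquare$

The next lemma relates different spectral scales. It rests on a version of Benedicks' lemma for domains with real boundary [23], which we prove directly.

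**Lemma 3.3.** *Let $E\subset(0,\infty)$ be an interval set and let $r>0$. Then*

*(a) $g_E(\lambda)\le20\,\phi_E(r)\,G_E(\lambda,-r)$ for $0<\lambda\le r$;*

*(b) $\omega_E(-\tau,E\cap(r,\infty))\le20\,\phi_E(\tau)/\phi_E(r)$ for $0\le\tau\le r$.*

*Proof.* Let $\Delta$ be the open disc of radius $r$ with center $c\in[-r,r]\setminus E$. Let $v$ and $h$ be bounded harmonic functions on $\Delta\setminus E$ with the following properties:

- $v\le1$, and $v$ tends to zero at the points of $E\cap\Delta$;
- $h$ is continuous and nonnegative on $\overline\Delta$, and $h(z)\ge(\operatorname{Im}z/r)^2$ on $\partial\Delta$.

The harmonic function $\operatorname{Re}(z-c)^2/r^2$ is nonnegative on $E$ and equals $1-2(\operatorname{Im}z/r)^2$ on $\partial\Delta$. So $v-2h-\operatorname{Re}(z-c)^2/r^2$ has nonpositive boundary values. The maximum principle gives

$$v(c)\le2h(c). \tag{3.4}$$

For nonreal $z\in\partial\Delta$, take $\zeta=\sqrt z$ with $\operatorname{Im}\zeta>0$, and put $d=|\zeta-i\sqrt r|/|\zeta+i\sqrt r|$. Since $|z|\le2r$ and $|\operatorname{Im}z|\le2\sqrt{2r}\operatorname{Im}\zeta$,

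$$\chi:=\frac{1-d^2}{1+d^2}=\frac{2\sqrt r\operatorname{Im}\zeta}{|z|+r}\ge\frac{|\operatorname{Im}z|}{3\sqrt2\,r}\ge\frac15\Big(\frac{\operatorname{Im}z}{r}\Big)^2 .$$

The Green function of $\mathbb C\setminus[0,\infty)$ with pole $-r$ is $\ln(1/d)=\operatorname{artanh}\chi$. Domain monotonicity and Harnack's inequality in this slit plane give

$$G_E(z,-r)\ge\chi,\qquad g_E(z)\ge\frac{1-d}{1+d}\,\phi_E(r)\ge\frac{\chi}{2}\,\phi_E(r).$$

For (a) we may assume $\lambda\notin E$. Apply (3.4) with $c=\lambda$, $v=g_E/(2\phi_E(r))$ and $h=5G_E(\cdot,-r)$. Here $v\le1$ by (1.3).

For (b), apply (3.4) with $c=-\tau$, $v=\omega_E(\cdot,E\cap(r,\infty))$ and $h=10g_E/\phi_E(r)$. $\blacksquare$

The following comparison is the central step. It does not require $g_F$ to be small on $E$ compared with $g_F(0)$. A relative error of order $1/\ell$ at each scale is enough, which explains why tests of polylogarithmic degree suffice. A related scale-by-scale criterion, comparing a set with a full interval, is due to Carleson and Totik [24].

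**Lemma 3.4.** *Let $F$ be an enclosure, let $E\subset(0,2]$ be an interval set, and let $0\le j\le\ell$. Suppose*

$$g_F(\lambda)\le\delta\,\phi_F(\max\{\lambda,\tau_j\})\qquad\text{for all }\lambda\in E. \tag{3.5}$$

*Then $\phi_E(\tau_j)\ge(1-43\ell\delta)\phi_F(\tau_j)$. If $j=\ell$, then also $g_E(0)\ge(1-43\ell\delta)g_F(0)$.*

*Proof.* Replacing $E$ by $E\cup F$ preserves (3.5) and can only decrease $g_E$. So assume $F\subset E$. Let $X=\{\tau_0,\dots,\tau_j\}$, with $0$ added if $j=\ell$, and put

$$\Gamma=\max_{\tau\in X}\frac{\phi_F(\tau)}{\phi_E(\tau)} .$$

Fix $\tau\in X$ and let $\bar\tau=\max\{\tau,\tau_j\}$. The function $g_F-g_E$ is bounded and harmonic off $E$, so

$$\phi_F(\tau)-\phi_E(\tau)=\int_Eg_F(\lambda)\,\omega_E(-\tau,d\lambda).$$

We have $\phi_F(\bar\tau)\le2\phi_F(\tau)$. This is trivial for $\tau>0$, and for $\tau=0$ it follows from concavity and nonnegativity on $[-\eta,\eta]$. Hence the part of the integral over $\lambda\le\bar\tau$ is at most $2\delta\Gamma\phi_E(\tau)$.

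The rest of $E$ is covered by at most $\ell+1$ intervals $(r,2r]$ with $r\in X$ and $r\ge\bar\tau$. On $E\cap(r,2r]$, inequalities (3.5) and (1.3) give $g_F\le2\delta\Gamma\phi_E(r)$. By Lemma 3.3(b), each such interval contributes at most $40\delta\Gamma\phi_E(\tau)$.

Dividing by $\phi_E(\tau)$ and maximizing over $X$, we obtain

$$\Gamma\le1+(40\ell+42)\delta\Gamma\le1+43\ell\delta\Gamma .$$

Thus $1/\Gamma\ge1-43\ell\delta$. $\blacksquare$

We turn to the tests. Fix an orthonormal eigenbasis of $A$. Let $\mathcal G$ be the event that $|\xi^T\varphi|\ge\eta^{5/2}$ for every vector $\varphi$ of this basis. Each $\varphi$ has an entry of size at least $N^{-1/2}$, so the density of $\xi^T\varphi$ is at most $\sqrt N/2$. Hence

$$\Pr(\mathcal G)\ge1-N^{3/2}\eta^{5/2}\ge1-\eta .$$

Put $\delta_0=26\ell/m$. Since $4000\ell\le2^\ell$ and $\theta\ge\eta$, the choice of $m$ gives

$$\eta^2\le\delta_0,\qquad 43\ell\cdot81\delta_0\le\theta. \tag{3.6}$$

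**Lemma 3.5.** *Suppose $\mathcal G$ occurs and $M_0,\dots,M_j$ are admissible. Then $\Lambda\subset S_j$. Moreover, for every enclosure $F$, the set $E=E_j$ satisfies (3.5) with $\delta=81\delta_0$.*

*Proof.* Let $i\le j$. A vector $c$ is the coefficient vector of a polynomial $P$ of degree at most $m$, and

$$V_ic=P(R_{\tau_i}(A))u,\qquad c^T\psi_i(\lambda)=P(R_{\tau_i}(\lambda)).$$

By Cauchy–Schwarz, $\lambda$ passes test $i$ if and only if $|c^T\psi_i(\lambda)|\le\eta^{-5}\|c\|_{M_i}$ for all $c$.

*Eigenvalues pass.* If $\lambda\in\Lambda$, then $u$ has a component of size at least $\eta^{7/2}$ along a corresponding eigenvector. By (2.7),

$$|c^T\psi_i(\lambda)|\le\eta^{-7/2}\|V_ic\|\le2\eta^{-4}\|c\|_{M_i}.$$

So $\Lambda\subset S_j$.

*Points that pass have a small Green function.* We claim that

$$G_F(\lambda,-\tau_i)\le\delta_0\qquad(\lambda\in S_j,\ i\le j). \tag{3.7}$$

We may assume $\lambda\notin F$. The set $Y=R_{\tau_i}(F)\subset(0,1)$ has width $\eta^3$, because $|R_{\tau_i}'|\ge\eta/4$ on $[\eta,1]$. Put $s=R_{\tau_i}(\lambda)$. Conformal invariance gives $G_F(\lambda,-\tau_i)=g_Y(s)$.

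Apply Lemma 3.1 to $Y$, with $B_m=160(m+1)^4\eta^{-3}$. Let $c$ be the coefficient vector of its orthonormal polynomial $P_k$, where $k\in\{m-1,m\}$. The zeros of $P_k$ are positive, so its coefficients alternate in sign. Since $g_Y(-1)\le\ln(8\eta^{-3})\le\ln\eta^{-4}$,

$$\|c\|\le|P_k(-1)|\le B_m/\nu .$$

Also $\|V_ic\|\le B_m\sqrt N$, because $u\in\operatorname{range}A$ and $R_{\tau_i}(\Lambda)\subset Y$. By (2.7), $\|c\|_{M_i}\le B_m(\sqrt N+2)\le B_m/\eta$.

Since $\lambda$ passes test $i$, we get $|P_k(s)|\le\eta^{-6}B_m$ for both values of $k$. Inserting this and (3.1) into (3.2) yields

$$e^{mg_Y(s)}\le2\eta^{-6}B_m^2\le\eta^{-37}.$$

As $37\ln2<26$, this proves (3.7).

*Conclusion.* Let $\lambda'=\lambda+h$ with $\lambda\in S_j$ and $|h|\le\eta^6$. Choose the largest $i\le j$ with $\tau_i\ge\lambda$. Then $\tau_i\le\max\{2\lambda,\tau_j\}\le4\max\{\lambda',\tau_j\}$. Lemma 3.3(a), (3.7) and (1.3) give

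$$g_F(\lambda)\le80\,\delta_0\,\phi_F(\max\{\lambda',\tau_j\}).$$

The function $g_F(\cdot+h)-g_F$ is bounded and subharmonic off $F$. On $F$ it is at most $\operatorname{arccosh}(1+2\eta^5)\le2\eta^{5/2}$, by comparison with a single component. The maximum principle, (2.4) and (3.6) give

$$g_F(\lambda')-g_F(\lambda)\le2\eta^{5/2}\le\delta_0\,\phi_F(0).$$

Adding the last two displays completes the proof. $\blacksquare$

We can now state the main result for a general matrix.

**Theorem 3.6.** *Let $A$ satisfy (A). Run Algorithm 1 with version (i) of Lemma 2.1, or with version (ii) and $T\ge D$. On the event $\mathcal G$, which has probability at least $1-\eta$, every enclosure $F$ with $K=K(F)\le T$ satisfies*

$$\Lambda\subset S_\ell\subset E_\ell,\qquad g_{E_\ell}(0)\ge(1-\theta)/K. \tag{3.8}$$

*Consequently, if $Aw^*=b$ and $w^0-w^*\in\operatorname{range}A$, the iterates of Step 3 satisfy*

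$$\|w^t-w^*\|\le\eta^{-14}(t+1)^8e^{-(1-\theta)t/K}\|w^0-w^*\|+\eta^{-26}(t+1)^{16}\sum_{k\le t}\|e^k\|. \tag{3.9}$$

*Steps 1 and 2 use $O(T\ell^6/\theta^2)$ products with $A$ and words of $O(\ell^3/\theta)$ bits. Their only global operations are $O(\ell^3/\theta)$ inner products in $\ell+1$ batches in version (i), or $O(\ell^{11}/\theta^4)$ ORs in version (ii). Step 3 uses no global operation.*

*Proof.* We show by induction that every $M_j$ is admissible. Suppose this holds for all indices below $j$. Then

$$\Lambda\subset E_{j-1},\qquad \phi_{E_{j-1}}(\tau_j)\ge\frac1{4T}. \tag{3.10}$$

For $j=0$, this follows from $\phi_{E_{-1}}(1)\ge g_{[0,2]}(-1)>1$. For $j\ge1$, Lemmas 3.4 and 3.5 together with (3.6) give the inclusion and

$$\phi_{E_{j-1}}(\tau_j)\ge\tfrac12\phi_{E_{j-1}}(\tau_{j-1})\ge\tfrac{1-\theta}{2}\,\phi_F(\tau_{j-1})\ge\frac1{4K}.$$

Lemma 3.2 applies to each resolvent computation in stage $j$, since $\hat u_k-R_{\tau_j}(A)\hat u_k\in\operatorname{range}A$. We have $t_*+1\le\eta^{-5}$, $B_{t_*}\le\eta^{-27}$ and $e^{-t_*/(4T)}\le\nu^5$. So, as long as $\|\hat u_k\|\le2\sqrt N$,

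$$\|\hat u_{k+1}-R_{\tau_j}(A)\hat u_k\|\le\eta^{-115}\nu^5\le\nu^4 .$$

Because $\|R_{\tau_j}(A)\|\le1$, induction on $k$ gives

$$\|\hat u_k-R_{\tau_j}(A)^ku\|\le(k+1)\nu^4\le\nu^3,$$

and in particular $\|\hat u_k\|\le2\sqrt N$. By Lemma 2.1, $M_j$ is admissible. This completes the induction.

Lemmas 3.4 and 3.5 with $j=\ell$ now give (3.8). Lemma 3.2 with $\rho=\eta^6$ gives (3.9). Steps 1 and 2 use $1+(\ell+1)mt_*$ products, and Lemma 2.1 is applied $\ell+1$ times. This gives the stated costs. $\blacksquare$

For consensus problems, the time spent on ORs can be charged to $K(F)$, and the budget $T$ need not be known. Run *epochs* $k=0,1,2,\dots$ with the same $\xi$ and with $\theta=1/2$. Epoch $k$ executes version (ii) of Algorithm 1 with $T=\min\{2^k,1/\eta\}$, and takes $2^k\ell^{11}$ iterations from $y^0$ in Step 3.

All loops are padded to their worst-case lengths, so the nodes stay synchronized even when $T$ is too small. A node that meets an undefined operation sends zeros for the rest of that epoch. Each node reports the result of the last completed epoch. We state the theorem with exact arithmetic in Step 3; the effect of rounding is given by (3.9).

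**Theorem 3.7.** *Let the $f_i$ be quadratic, and let Assumptions 1 and 2 hold. With probability at least $1-\eta$, for every enclosure $F$ and every $\epsilon\in(0,1)$, the reported point satisfies $\|x-x^*\|_H\le\epsilon\|x(0)-x^*\|_H$ after*

$$O\Big(K(F)\big(\ln(1/\epsilon)+\ell^{12}\big)\Big)$$

*rounds and at all later times. In each round a node sends at most one vector in $\mathbb R^p$ and one bit to its neighbors.*

*Proof.* Write $K=K(F)$. We first show that

$$D\le10K\ell. \tag{3.11}$$

Let $q_{D-1}$ be the error polynomial for $E=F$ and $\tau=0$. By (3.3), with $\rho=\eta$ and $D\le1/\eta$,

$$\|q_{D-1}(A)-\Pi\|\le\eta^{-12}e^{-D/K}.$$

If nodes $i$ and $j$ are at distance $D$, the $(i,j)$ block of $q_{D-1}(A)$ vanishes. By (2.3), $\|\Pi_{ij}\|\ge\mu/(nL)\ge\eta$. Thus $e^{D/K}\le\eta^{-13}$, which gives (3.11).

Both $K$ and $D$ are at most $1/\eta$. So on $\mathcal G$, Theorem 3.6 applies to every epoch with $2^k\ge10K\ell$. By (2.4), $\sup_t(t+1)^8e^{-t/(4K)}\le\eta^{-O(1)}$. The relative error after such an epoch is therefore at most

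$$\eta^{-O(1)}\exp\big(-2^k\ell^{11}/(4K)\big).$$

This is at most $\epsilon$ once $2^k\ell^{11}$ exceeds a constant multiple of $K(\ell+\ln(1/\epsilon))$. Epochs $0,\dots,k$ take $O(2^k\ell^{11})$ rounds in total, and the theorem follows. $\blacksquare$

Call a method a *dual Krylov method* if its iterate after $t$ products is $q(A)y^0$, with $\deg q\le t$ and $q(0)=1$. The polynomial may depend arbitrarily on the problem. The class contains dual ascent with network-wide BB steps, CG, and dual BFGS started from a multiple of the identity. The following classical argument [25] shows that the rate in (3.9) is optimal in this class up to the factor $1-\theta$.

**Proposition 3.8.** *Let $F\subset(0,1]$ be an interval set and let $t\ge1$. There are a diagonal matrix $A$ of order at most $t+1$ with spectrum in $F$, and a unit vector $y^0$, such that $\|q(A)y^0\|\ge e^{-t/K(F)}$ whenever $\deg q\le t$ and $q(0)=1$.*

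*Proof.* Let $q_*$ minimize $\max_F|q|$ among these polynomials, and call the minimum $h$. By (1.2), $h\ge e^{-t/K(F)}$.

The characterization of best uniform approximation [26] provides at most $t+1$ points $\lambda_a\in F$ with $|q_*(\lambda_a)|=h$, and convex weights $\pi_a$, such that

$$\sum_a\pi_a\,q_*(\lambda_a)\big(q(\lambda_a)-q_*(\lambda_a)\big)=0$$

for every admissible $q$. Hence $\sum_a\pi_aq(\lambda_a)^2\ge h^2$. Take $A=\operatorname{diag}(\lambda_a)$ and $y^0=(\sqrt{\pi_a})_a$. $\blacksquare$

This obstruction occurs on the given network. Start from any quadratic problem, and let $F=\{s\lambda:\lambda\in\Lambda,\ 1-\gamma\le s\le1\}$ with $0<\gamma<1$. Realize each point $\lambda_a=s\lambda$ by a decoupled copy of the problem with Hessians $H_i/s$. Choose the linear terms of that copy so that its $y^0$ is an eigenvector for $\lambda_a$ of norm $\sqrt{\pi_a}$. On the combined problem, every dual Krylov method has relative error at least $e^{-t/K(F)}$ after $t$ rounds.

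We now allow non-quadratic objectives. If they are twice continuously differentiable, let $A(x)$ denote the matrix (2.2) formed with $H=\nabla^2f(x)$.

**Corollary 3.9.** *Let Assumptions 1 and 2 hold. In each part, run Steps 1 and 2 on the indicated matrix with $T\ge\max\{K(F),D\}$, and suppose $\mathcal G$ occurs.*

*(a) Take the matrix $(I_n-\tilde W)/2$ and an enclosure $F$ of its positive spectrum. Then, given $L$ and $\mu$, problem (1.1) is solved from any starting point with $O(\sqrt{\kappa_f}\ln(1/\epsilon))$ gradients per node and $O(K(F)\,\ell\sqrt{\kappa_f}\ln(1/\epsilon))$ further rounds.*

*(b) Let the $f_i$ be twice continuously differentiable, and let $\theta<1/2$. Let $F$ be an enclosure containing the positive spectrum of $A(x^*)$ in its interior. Take the matrix $A(\bar x)$ with $\bar x$ sufficiently close to $x^*$. Then (2.1), restarted with a suitable period $O(K(F)\ell/\theta)$, converges locally with R-linear factor at most $e^{-(1-2\theta)/K(F)}$ per round.*

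*Proof.* (a) By (3.3) and (3.8), the least $t$ with $\max_{E_\ell}|q_t|\le1/2$ is $O(K(F)\ell)$, and all nodes can compute it. The symmetric matrix $I-q_t((I_n-\tilde W)/2)$ has kernel $\operatorname{span}(\mathbf 1)$, and its other eigenvalues lie in $[1/2,3/2]$.

For a gossip matrix with condition number $\chi$, the optimal method of [4] uses $O(\sqrt{\kappa_f}\ln(1/\epsilon))$ gradients per node and $O(\sqrt{\kappa_f\chi}\ln(1/\epsilon))$ products with that matrix. Apply it with $\chi\le3$. Each product costs $t$ rounds.

(b) The matrix $A(x)$ is continuous in $x$ and has constant rank. For $\bar x$ close to $x^*$, the set $F$ is therefore an enclosure for $A(\bar x)$. Also, the positive eigenvalues of $A(x^*)$ are within $\eta^6$ of those of $A(\bar x)$, so they lie in $E_\ell$.

One cycle of $t$ steps of (2.1) is a continuously differentiable map of $\operatorname{range}Z$ that fixes the dual solution. Its Jacobian there is $q_t(\frac\mu2Z\nabla^2f(x^*)^{-1})$. By (3.3) and (3.8), the spectral radius of this Jacobian on $\operatorname{range}Z$ is at most

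$$\eta^{-14}(t+1)^8e^{-(1-\theta)t/K(F)}.$$

For a suitable $t=O(K(F)\ell/\theta)$, this is at most $e^{-(1-2\theta)t/K(F)}$. Ostrowski's theorem on attracting fixed points gives the claim. $\blacksquare$

**Remark 2.** Table 1 compares guarantees for quadratic problems. Here $K=K(F)$ for the best enclosure, and $\kappa_l\ge\kappa_f$ is the condition number of the augmented Lagrangian. The first two rows also hold for non-quadratic objectives. The first assumes bounded BFGS matrices.

*Table 1. Guarantees for quadratic consensus problems.*

| Method | Prior spectral information | Network-wide quantities | Rounds |
|---|---|---|---|
| DPDM [1] | bounds for the step sizes | two tracked scalars per iteration | $O(\kappa_l^2\kappa_g\ln\frac1\epsilon)$ |
| Accelerated methods [3,4] | extreme eigenvalues | none | $O(\sqrt{\kappa_f\kappa_g}\ln\frac1\epsilon)$ |
| Tuned polynomial iteration | the set $F$ | none | $O(K(\ln\frac1\epsilon+\ell))$ |
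| Dual CG with exact sums | none | two sums per iteration | $O(DK(\ln\frac1\epsilon+\ell))$ |
| DSLM | crude bounds | $\ell^{O(1)}$ bits per epoch | $O(K(\ln\frac1\epsilon+\ell^{12}))$ |

The optimality statement has two limits. First, it concerns Krylov methods for the given operator. It does not cover methods that change the operator, for example by preconditioning or by routing vectors through a tree. Second, the spectrum is resolved only down to length $\eta$. Exact-arithmetic CG can exploit finer structure, and DSLM pays polylogarithmically in $1/\eta$ to follow it.

## 4 EXAMPLES

The comparisons in this section are analytical. They use the following bound for two clusters. If $F=[a_1,b_1]\cup[a_2,b_2]$ with $0<a_1<b_1<a_2<b_2$, then

$$K(F)=O\Big(\sqrt{\frac{b_1}{a_1}\cdot\frac{b_2}{a_2}}\;\ln\frac{2b_2}{a_1}\Big). \tag{4.1}$$

To see this, take a Chebyshev residual polynomial of degree $d=O(\sqrt{b_1/a_1})$ that is bounded by $1/2$ on the first interval. On the second interval it is bounded by $(b_2/a_1)^d$. Multiply it by a Chebyshev residual polynomial for the second interval, of degree $O(\sqrt{b_2/a_2}\,d\ln(2b_2/a_1))$. This factor is bounded by one on $[0,a_2]$. The product is bounded by $1/2$ on $F$, and (1.2) gives (4.1).

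### 4.1 Linear Regression Problem

Consider the test problems of [1] with a common eigenbasis. Each $H_i$ has the eigenvalue $\kappa_f$ in one shared direction, and its other eigenvalues lie in $[1,2]$. The positive eigenvalues of the dual Hessian then lie in

$$[\sigma/\kappa_f,\ \|Z\|/\kappa_f]\ \cup\ [\sigma/2,\ \|Z\|].$$

For $\kappa_f>2\kappa_g$, bound (4.1) gives $K=O(\kappa_g\ln\kappa_f)$. So the round count of DSLM is polylogarithmic in $\kappa_f$, although the method is not told that there is an outlier. This is a provable form, for DSLM, of the robustness observed for DPDM in [1].

### 4.2 Effect of Network Topology

Arrange $r\ge3$ cliques of size $s\ge3$ in a ring, and join consecutive cliques by single, pairwise disjoint edges. Then $n=rs$ and $D=\Theta(r)$. Let $\mathcal L$ be the Laplacian, let $\tilde W=I-\mathcal L/(s+2)$, and take $H_i=I$.

By Weyl's inequality, all but $r$ eigenvalues of $\mathcal L$ lie in $[s,s+2]$. Vectors that are constant on each clique show that the other $r$ eigenvalues are at most $4/s$, and that the smallest positive one is $O(1/(sr^2))$. The standard path bound shows that it is at least $1/(nD)$. Hence $\sqrt{\kappa_g}=\Theta(n)$, while (4.1) gives $K=O(r\ln n)$.

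Take $r=s=\sqrt n$ and ignore logarithms. The guarantees for Chebyshev gossip and for CG with exact sums are both of order $n$ rounds. DSLM takes order $\sqrt n$ rounds, which is the order of the diameter.

## 5 CONCLUSIONS

We have shown that the spectral adaptivity of the conjugate gradient method does not require a global operation at each iteration. A polylogarithmic number of bits describes a set with nearly the same Green function as the best enclosure of the spectrum, and these bits can be learned by neighbor communication. One decentralized dual method is therefore optimal among Krylov methods for all spectral sets of width $\eta$ at once, up to a constant factor and a start-up cost of $K(F)\,\ell^{O(1)}$ rounds.

The constants and logarithmic powers in the analysis are large, and we make no claim about the practical speed of Algorithm 1 as stated. Reducing them is one open problem. Another is whether the rate of the full dual Hessian can be obtained globally for a useful class of non-quadratic objectives.
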